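\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ekl}{\epsilon_{kl}}
\newcommand{\efd}{\epsilon_{fd}}
\newcommand{\eap}{\epsilon_{approx}}
\newcommand{\ec}{\epsilon_{c}}

\title{A Short Convergence Proof for Hypergradient-based\\ Bilevel Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bilevel reinforcement learning (RL) models the learning of a reward while a policy adapts to it. Saxena, Gaur and Aggarwal showed that their Hessian-free algorithm AHO has iteration complexity $O(\epsilon^{-1})$ and sample complexity $\tilde O(\epsilon^{-2})$, up to errors caused by the policy and critic classes. Their proof passes through value functions of a Boltzmann policy that the algorithm never runs. We give a shorter proof without these functions. The critics of AHO estimate partial derivatives of the ordinary value functions, and a single centering identity relates these derivatives to the hypergradient. One descent inequality then handles both loops. The argument also reduces the error due to the Boltzmann mismatch from $O(\ekl)$ to $O(\ekl^2)$.
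\end{abstract}

\section{Introduction}
In bilevel RL, an outer problem chooses a reward and an inner problem finds the best policy for it. Learning from preference feedback is the standard example. The gradient of the outer objective, called the hypergradient, involves the derivative of the inner solution. \citet{chakraborty2024} compute it with an inverse Hessian. \citet{gaur2025} avoid it with a penalty and need $\tilde O(\epsilon^{-3})$ samples. For entropy regularized problems on finite spaces, \citet{thoma2024} and \citet{yang2025} read it off from the Boltzmann form of the optimal policy.

\citet{saxena2026}, henceforth SGA, extend the last approach to parameterized classes whose best policy is only approximately Boltzmann. Their main result (Theorem 4.6 there) gives a sample complexity of $\tilde O(\epsilon^{-2})$ for Approximate Hypergradient Optimization (AHO). The proof first approximates the hypergradient by value functions accumulated under the Boltzmann policy. It then bounds the Boltzmann density, proves that this density and those value functions are Lipschitz, and returns to the policy actually run by Pinsker's inequality. We show that this detour is unnecessary (Table~\ref{tab}). Our contributions are as follows.
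\begin{enumerate}[leftmargin=1.5em]
\item \textbf{A direct bias bound}: We compare the hypergradient directly with the vector that AHO estimates (Theorem~\ref{thm:grad}). The Boltzmann normalizer does not depend on the action, so subtracting the mean over actions removes it.
\item \textbf{A short convergence proof}: We deduce the convergence theorem (Theorem~\ref{thm:conv}) from the score function identity and one descent inequality. The proof, in Appendices~\ref{app:grad} and~\ref{app:conv}, uses no lemma from another paper.
\item \textbf{A sharper bound}: The term $O(\ekl)$ becomes $O(\ekl^2)$. The factors $\mathrm{Vol}(\mathcal A)$ and $\exp(2R_{\max}/(\tau(1-\gamma)))$ no longer appear in the constants.
\end{enumerate}

The proof of SGA uses some inputs beyond its numbered assumptions. These are smoothness of both objectives, quadratic growth around a unique inner solution, and an accuracy guarantee for the trained critics quoted from earlier papers. We state the smoothness and domain conditions explicitly and derive the growth property. Our bound holds for arbitrary critics and contains their error as a term, so inserting the quoted guarantee gives the theorem of SGA. Like SGA, we do not re-derive that guarantee for neural Q-learning. We do bound the error of two other critics, for which the $\tilde O(\epsilon^{-2})$ rate therefore does not depend on it.

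\begin{table}[ht]
\centering\small
\caption{Comparison of the two proofs}\label{tab}
\begin{tabular}{lll}
\toprule
Step & SGA & This paper\\
\midrule
Bias of the approximate hypergradient & Lemmas C.3--C.5 & Identity \eqref{eq:center}\\
Regularity of the Boltzmann density & Lemmas D.7, D.8 & Not needed\\
Return from the Boltzmann policy & Lemma D.9 & Not needed\\
Dependence on the policy parameter & Lemmas D.2--D.5 & Lemma \ref{lm:lip}\\
Inner loop & Lemma D.6, from quoted results & Lemmas \ref{lm:growth}, \ref{lm:inner}\\
Resulting mismatch error & $O(\ekl+\ekl^2+\efd^2)$ & $O(\ekl^2+\efd^2)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation}
\textbf{Markov Decision Process (MDP).} The state and action spaces $\mathcal S,\mathcal A$ are measurable subsets of Euclidean spaces. The transition kernel is $P$, the initial law is $\rho_0$, the discount factor is $\gamma\in(0,1)$, and the temperature is $\tau>0$. The reward $r(s,a,x)$ is $C^1$ in $x\in\mathcal X$. The policy has a positive density $\pi_\theta(a|s)$, with respect to a fixed measure $da$, that is $C^1$ in $\theta\in\Theta$. We write $\E_\pi$ for the mean over $a\sim\pi_\theta(\cdot|s)$ at a fixed state, and $\E_\theta$ for the mean over trajectories. Also, $Pf(s,a)=\E[f(s')\mid s,a]$. Suppressing the arguments $(\theta,x)$, define
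\begin{equation}\label{eq:values}
V(s)=\sum_{h\ge0}\gamma^h\,\E_\theta\big[r(s_h,a_h,x)-\tau\log\pi_\theta(a_h|s_h)\,\big|\,s_0=s\big],\qquad Q=r+\gamma PV.
\end{equation}
Put $q=Q-\tau\log\pi_\theta$, so that $V=\E_\pi q$. The inner objective is $J(\theta,x)=\E_{s\sim\rho_0}V(s)$. The Boltzmann policy $\pi^B$ associated with $(\theta,x)$ is given by
\begin{equation}\label{eq:boltz}
\tau\log\pi^B(a|s)=Q(s,a)-V^B(s),\qquad V^B(s)=\tau\log\int e^{Q(s,a)/\tau}\,da.
\end{equation}

\textbf{Bilevel Reinforcement Learning.} A sample $D$ consists of $I$ independent trajectories of length $H$ and a preference label. Given the trajectories, the law of the label does not depend on $(\theta,x)$. We write $\sum_D$ for a sum over the $N=IH$ state-action pairs of $D$. The problem is
\begin{equation}
\min_x\ \Phi(x):=\E_{\theta^*(x)}[\ell(D,x)]\qquad\text{s.t.}\quad\theta^*(x)\in\arg\max_{\theta\in\Theta}J(\theta,x).
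\end{equation}
The loss $\ell$ may be any function that is $C^1$ in $x$ with $|\ell|\le C_\ell$ and $\|\nabla_x\ell\|\le C'_\ell$. It is the negative of the log-likelihood $l$ in SGA. In the Bradley--Terry model, $\ell=\log\sum_ie^{R_i}-R_{i^*}$, where $R_i$ is the total reward of trajectory $i$ and $i^*$ is the preferred trajectory. Its gradient is a convex combination of the $\nabla_xR_i$ minus $\nabla_xR_{i^*}$. Hence Assumption~\ref{as:bound} below gives $C_\ell=2HR_{\max}+\log I$ and $C'_\ell=2HL_r$.

\section{Proposed Approach}
In this section we identify the functions that AHO learns, state the bias bound, and recall the algorithm. The symbols $\nabla_x$ and $\nabla_\theta$ denote partial derivatives. For a quantity evaluated at $\theta=\theta^*(x)$, the symbol $\nabla$ denotes the total derivative in $x$.

\subsection{Gradient Shifted Value Functions as Partial Derivatives}
Let $U=\nabla_xV$ and $W=\nabla_xQ$. At fixed $\theta$, only the reward in \eqref{eq:values} depends on $x$. Therefore
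\begin{equation}\label{eq:uw}
U(s)=\sum_{h\ge0}\gamma^h\,\E_\theta[\nabla_xr(s_h,a_h,x)\mid s_0=s],\qquad W=\nabla_xr+\gamma PU,\qquad U=\E_\pi W.
\end{equation}
These are the functions $U^\pi_{off}$ and $W^\pi_{off}$ of SGA, which are the targets of their critics. We never use the versions accumulated under $\pi^B$. The Boltzmann policy enters only through the following condition, which is Assumption 3.1 of SGA.

\begin{assumption}\label{as:mis}
For all $x$ and $s$, at $\theta=\theta^*(x)$,
\[
\E_\pi\big|\log\pi^B-\log\pi_\theta\big|\le\ekl,\qquad
\E_\pi\big\|\nabla\log\pi^B-\nabla\log\pi_\theta\big\|\le\efd.
\]
\end{assumption}

\subsection{Approximate Hypergradient Theorem}
The vector that AHO estimates is
\begin{equation}\label{eq:g}
g(x,\theta)=\E_\theta[F(D,x,\theta)],\qquad F=\nabla_x\ell+\frac{\ell}{\tau}\sum_D(W-U).
\end{equation}

\begin{theorem}\label{thm:grad}
Under Assumption~\ref{as:mis} and Assumptions~\ref{as:bound} and~\ref{as:sel} below,
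\[
\|\nabla\Phi(x)-g(x,\theta^*(x))\|\le\eta:=2NC_\ell\Big(\efd+\frac{\gamma GC_\theta}{1-\gamma}\,\ekl\Big).
\]
\end{theorem}
The proof is in Appendix~\ref{app:grad}.

\subsection{The AHO Algorithm}
Algorithm~\ref{alg} is the algorithm of SGA. Given critics $\hat q,\widehat W,\widehat U$ for the current $(\theta,x)$, its two update directions are
\begin{align}
\hat u&=\frac1{(1-\gamma)B}\sum_{j=1}^B\hat q(s_j,a_j)\,\nabla_\theta\log\pi_\theta(a_j|s_j),\label{eq:uhat}\\
\hat g&=\frac1B\sum_{j=1}^B\Big[\nabla_x\ell(D_j,x)+\frac{\ell(D_j,x)}{\tau}\sum_{D_j}(\widehat W-\widehat U)\Big].\label{eq:ghat}
\end{align}
Each batch consists of fresh independent samples under $\pi_\theta$. The pair $(s_j,a_j)$ is taken from an episode at a time $h<H$ chosen with probability proportional to $\gamma^h$. SGA absorb the factor $1/(1-\gamma)$ into the step size. The projection $\Pi_\Theta$ has no effect when the iterates stay in $\Theta$, as they presume.

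\begin{algorithm}[ht]
\caption{AHO \citep{saxena2026}}\label{alg}
\begin{algorithmic}
\For{$t=0,\dots,T-1$}
\State Start from any $\theta_t^0\in\Theta$, for example the last inner iterate
\For{$k=0,\dots,K-1$}
\State $\theta_t^{k+1}=\Pi_\Theta(\theta_t^k+\alpha\hat u)$, with $\hat u$ computed at $(\theta_t^k,x_t)$
\EndFor
\State $x_{t+1}=x_t-\beta\hat g$, with $\hat g$ computed at $(\theta_t^K,x_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\bar u$ and $\bar g$ be the averages \eqref{eq:uhat} and \eqref{eq:ghat} on the same batches, with the exact $q,W,U$ in place of the critics. The \emph{critic error} $\ec$ is the smallest number such that, at every step,
\begin{equation}\label{eq:ec}
\E\|\hat u-\bar u\|^2\le\ec,\qquad\E\|\hat g-\bar g\|^2\le\ec.
\end{equation}

\section{Theoretical Analysis}
We first list the assumptions, then state the convergence theorem and outline its proof.

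\begin{assumption}\label{as:bound}
Uniformly in all arguments, $|r|\le R_{\max}$, $\|\nabla_xr\|\le L_r$, $|\log\pi_\theta|\le C_{\log}$ and $\|\nabla_\theta\log\pi_\theta\|\le G$.
\end{assumption}
This is Assumption 4.2 of SGA together with items 4 and 5 of their Assumption 4.1. It bounds $|V|$, $|q|$ and $|J|$ by $M:=(R_{\max}+\tau C_{\log})/(1-\gamma)$. It also bounds $\|U\|$ and $\|W\|$ by $L_r/(1-\gamma)$, so that
\[
\|F\|\le C_F:=C'_\ell+\frac{2NC_\ell L_r}{\tau(1-\gamma)}.
\]

\begin{assumption}\label{as:pl}
There is $\mu>0$ such that $\frac12\|\nabla_\theta J(\theta,x)\|^2\ge\mu\big(\max_{\theta'}J(\theta',x)-J(\theta,x)\big)$ for all $\theta$ and $x$.
\end{assumption}

\begin{assumption}\label{as:sel}
For each $x$ there is a stationary maximizer $\theta^*(x)$ at which $\nabla^2_{\theta\theta}J$ is nonsingular. It extends near $x$ to a $C^1$ branch of stationary points with $\|\nabla\theta^*\|\le C_\theta$.
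\end{assumption}
These are the Polyak--\L ojasiewicz (PL) condition and the selection condition of SGA, their Assumptions 4.4 and 4.5.

\begin{assumption}[Smoothness and domains]\label{as:smooth}
\leavevmode
\begin{enumerate}[leftmargin=1.5em]
\item $J$ is $L_J$-smooth in $\theta$.
\item Either (a) $\Phi$ is $L$-smooth, or (b) $\nabla_xr$ and $\nabla_x\ell$ are uniformly Lipschitz in $x$.
\item $\mathcal X$ is convex and contains the iterates $x_t$. The set $\Theta$ is closed and convex, and the exact step $\theta\mapsto\theta+\alpha\nabla_\theta J(\theta,x)$ maps it into itself.
\end{enumerate}
\end{assumption}
SGA use item 1 through the inner-loop result that they quote from \citet{gaur2025}. They use 2(a) at the start of their proof, and support it with further hypotheses on the Hessians of $J$ (their Lemma C.1). Alternative 2(b) avoids that lemma. In this case $L$ denotes the constant in \eqref{eq:almost}. For the Bradley--Terry loss, the condition on $\ell$ in 2(b) follows from the one on $r$.

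Item 3 is automatic for unconstrained parameters. We use the invariance of $\Theta$ only to handle the projection and to prove quadratic growth. It can be dropped if, as in SGA, the iterates are taken to stay in $\Theta$ and quadratic growth is taken as given.

As in SGA, $O(\cdot)$ hides problem constants and factors polynomial in $H$. The latter are polylogarithmic in $1/\epsilon$ for the choice of $H$ below. Explicit constants are given in \eqref{eq:final}.

\begin{theorem}\label{thm:conv}
Let Assumptions~\ref{as:mis} and \ref{as:bound}--\ref{as:smooth} hold. Fix step sizes $0<\alpha\le1/(2\max\{L_J,\mu\})$ and $0<\beta\le1/(2L)$. With any critics, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla\Phi(x_t)\|^2\le O\Big(\frac1T+e^{-\alpha\mu K}+\frac1B+\gamma^{2H}+\ec+\ekl^2+\efd^2\Big).
\end{equation}
In particular, suppose that the critics have the accuracy used by SGA,
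\begin{equation}\label{eq:critic}
\ec=O\big(\eap+\eap^2+B^{-1}+\gamma^{2H}\big).
\end{equation}
Take $T,B=\Theta(\epsilon^{-1})$, $K=\lceil\log(1/\epsilon)/(\alpha\mu)\rceil$ and $H=\lceil\log(1/\epsilon)/\log(1/\gamma)\rceil$. Then
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla\Phi(x_t)\|^2\le O(\epsilon)+O(\eap+\eap^2)+O(\ekl^2)+O(\efd^2),
\]
with iteration complexity $T=O(\epsilon^{-1})$ and sample complexity $O(TKBH)=\tilde O(\epsilon^{-2})$.
\end{theorem}

\begin{remark}
Under \eqref{eq:critic}, every term of \eqref{eq:main} occurs in Theorem 4.6 of SGA, and their term $O(\ekl)$ is absent. Their second display follows when the error levels are bounded, as it does there. SGA write the geometric term as $\exp^{-K}$ and omit the expectation, although their inner-loop estimate is also an estimate in expectation.
\end{remark}

\begin{remark}
Here $\eap$ is the best mean squared error available in the class of Q-value critics (Assumption 4.3 of SGA). Appendix~\ref{app:critic} shows that the estimates quoted by SGA imply \eqref{eq:critic}, and that some condition on the trained critics is necessary. It also proves \eqref{eq:critic} with $\eap=0$ for rollout critics.
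\end{remark}

\begin{remark}
By Lemma~\ref{lm:growth}, the assumptions force the inner maximizer to be unique. Since $J$ is bounded, the same lemma forces $\Theta$ to be bounded. This is why we work on a general convex set. Appendix~\ref{app:example} gives an instance that satisfies all the assumptions.
\end{remark}

The proof is in Appendix~\ref{app:conv}. It splits the error of the outer direction into four parts:
\begin{equation}\label{eq:split}
\begin{split}
\hat g-\nabla\Phi(x_t)={}&[\hat g-\bar g]+[\bar g-g(x_t,\theta_t^K)]\\
&+[g(x_t,\theta_t^K)-g(x_t,\theta^*(x_t))]+[g(x_t,\theta^*(x_t))-\nabla\Phi(x_t)].
\end{split}
\end{equation}
The first is the critic error, and the second is the fluctuation of a mean of bounded independent vectors. The third is small because $g$ is Lipschitz in $\theta$ and the inner loop converges. The fourth is bounded by Theorem~\ref{thm:grad}.

\section{Conclusion}
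The convergence of AHO can be proved using only the value functions of the parameterized policies. Doing so removes the regularity analysis of the Boltzmann policy and the change of policy by Pinsker's inequality. The latter step was the source of the term $O(\ekl)$ in the original bound.

\appendix

\section{Related Work}
\subsection{Bilevel optimization}
The optimization tools that we use are known, and we include their proofs for completeness. Treating the outer loop as an inexact gradient method is standard \citep{ghadimi2018}. Lemma~\ref{lm:descent} is the usual inequality for biased gradients \citep{ajalloeian2020}, with an additive slack in the spirit of \citet{devolder2014}. Linear convergence and quadratic growth under PL are found in \citet{polyak1963} and \citet{karimi2016}. The connectedness argument in Lemma~\ref{lm:growth} is a discrete form of \L ojasiewicz's retraction by gradient flow, which \citet{boumal2026} use for PL functions.

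\subsection{Bilevel RL}
The algorithm, Assumption~\ref{as:mis} and the convergence theorem are due to SGA. For an exactly Boltzmann optimal policy, the formula $\nabla\log\pi=(W-U)/\tau$ underlies the work of \citet{chen2022}, \citet{thoma2024} and \citet{yang2025}. \citet{thoma2024} also work with partial derivatives at a fixed policy and estimate them by rollouts. Our identity \eqref{eq:center} is that formula with an exact remainder for a policy that is not Boltzmann. \citet{zeng2026} and \citet{gaur2026} analyze different, single-loop algorithms. The latter reach $\tilde O(\epsilon^{-2})$ including critic training, for finite actions and specified architectures. We know of no other proof of the theorem of SGA.

\section{Critics for AHO}\label{app:critic}
This appendix concerns condition \eqref{eq:critic}. It is not used in the proof of Theorem~\ref{thm:conv}.

\subsection{Three choices of critics}
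\textbf{The critics of SGA.} SGA quote two estimates for their Q-learning subroutines. The first, which they take from \citet{gaur2025}, is $\E\|\hat u-\nabla_\theta J\|^2=O(B^{-1}+\gamma^{2H}+\eap)$. Together with \eqref{eq:ubar} below, it bounds $\E\|\hat u-\bar u\|^2$ to the same order. The second, which they take from \citet{gaur2024}, is that the mean of $\hat g-\bar g$ given the critics is $O(\eap+B^{-1/2})$. Their critics are bounded and the outer batch is fresh, so the conditional variance is $O(1/B)$. Hence these two estimates imply \eqref{eq:critic}.

\textbf{Rollouts.} Suppose that the simulator can restart at a visited state. Answer each query to $\hat q$, $\widehat W$ or $\widehat U$ by an independent $H$-step discounted return of $r-\tau\log\pi_\theta$ or $\nabla_xr$ from the queried point. Given the batch, the $B$ summands of $\hat u-\bar u$ are independent. Each has norm at most $2C_u$ and a mean of norm at most $C_u\gamma^H$, where $C_u=GM/(1-\gamma)$. The same holds for $\hat g-\bar g$ with $C_F$ in place of $C_u$. Thus
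\[
\ec\le\max\{C_u,C_F\}^2\,(4/B+\gamma^{2H}).
\]
The number of transitions, including all rollouts, is $O(TBH(K+N))=\tilde O(\epsilon^{-2})$.

\textbf{Least squares.} Restarts can be avoided by using the following result \citep[Theorem 11.5]{gyorfi2002}. Let the response be bounded by $\Lambda\ge1$ and have regression function $m$. Let $\hat m$ be a least squares fit to $B$ i.i.d.\ samples over a class $\mathcal F$, truncated at $\pm\Lambda$. If the subgraphs of $\mathcal F$ have VC dimension at most $v$, with $v\ge1$, then for an absolute constant $c$,
\[
\E\|\hat m-m\|_{L^2}^2\le2\inf_{f\in\mathcal F}\|f-m\|_{L^2}^2+c\Lambda^4v(1+\log B)/B.
\]
Suppose that such classes approximate $q$ and each coordinate of $W$ and $U$ with mean squared error $\eap$, under the law of the points at which they are queried. Draw $B$ further episodes of length $2H$. In each, choose a time $h<H$, as in \eqref{eq:uhat} for $q$ and uniformly for $W$ and $U$. Regress the next $H$-step return on $(s_h,a_h)$, or on $s_h$ for $U$. By the Markov property, $m$ is uniformly within $O(\gamma^H)$ of the target. Cauchy--Schwarz in \eqref{eq:uhat} and \eqref{eq:ghat} then gives $\ec=O(\eap+\gamma^{2H}+(1+\log B)/B)$. This is \eqref{eq:critic} up to a logarithm, so the sample complexity is again $\tilde O(\epsilon^{-2})$.

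\subsection{An example}\label{app:example}
Take one state, $\mathcal A=\{0,1\}$, $\tau=1$, $\mathcal X=\mathbb R$ and $\Theta=[-2,2]$. Let $r(a,x)=a\sin x$ and $\pi_\theta(1)=\sigma(\theta)$, where $\sigma$ is the logistic function. Let $\ell$ be the first action in $D$. Then
\[
\nabla_\theta J=\frac{\sigma'(\theta)(\sin x-\theta)}{1-\gamma},\qquad\theta^*(x)=\sin x,\qquad\Phi(x)=\sigma(\sin x).
\]
All our assumptions hold for small $\alpha$, with $\ekl=\efd=0$. A tabular class for $q$ has $\eap=0$. Assumption 4.3 of SGA does not restrict the classes for $W$ and $U$, so it permits $\widehat W=\widehat U=0$. In that case $\hat g=0$, and the algorithm never leaves $x_0=0$ although $\Phi'(0)=1/4$. For general losses, a condition such as \eqref{eq:critic} therefore cannot be omitted.

\section{Proof of Theorem \ref{thm:grad}}\label{app:grad}
\subsection{Lemma for the Proof of Theorem \ref{thm:grad}}
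We recall the score function identity \citep{williams1992} and the policy gradient theorem \citep{sutton1999}.

\begin{lemma}\label{lm:score}
Let Assumption~\ref{as:bound} hold.
\begin{enumerate}[leftmargin=1.5em]
\item Let $Z$ be a bounded function, not depending on $\theta$, of a sample in which $n$ actions are drawn from $\pi_\theta$. Then $\E_\theta Z$ has derivative $\E_\theta[Z\sum\nabla_\theta\log\pi_\theta^\top]$ in $\theta$, where the sum is over those actions. This derivative has norm at most $nG\sup\|Z\|$. Also, $\E_\pi\nabla_\theta\log\pi_\theta=0$.
\item $V$ and $Q$ are $C^1$ in $(\theta,x)$. With $b(s)=\E_\pi[q\,\nabla_\theta\log\pi_\theta]$,
\[
\nabla_\theta V(s)=\sum_{h\ge0}\gamma^h\,\E_\theta[b(s_h)\mid s_0=s],\qquad\nabla_\theta Q=\gamma P\nabla_\theta V.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The law of the sample depends on $\theta$ only through a product of $n$ policy densities. These densities and their gradients are bounded, and $\mathcal A$ has finite measure because $\pi_\theta\ge e^{-C_{\log}}$. Differentiating under the integral gives the formula in item 1. The last claim there is the case $Z=1$.

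In the same way, the $h$-th term of \eqref{eq:values} is $C^1$ with gradient $O((h+1)\gamma^h)$, uniformly in $s$. So $V$ and $Q$ are $C^1$ with bounded gradients. Differentiating $V=\E_\pi[r+\gamma PV-\tau\log\pi_\theta]$ and using $\E_\pi\nabla_\theta\log\pi_\theta=0$ gives $\nabla_\theta V=b+\gamma\E_\pi P\nabla_\theta V$. Iterating this equation proves item 2.
\end{proof}

\subsection{Proof of Theorem \ref{thm:grad}}
\begin{proof}
All quantities are evaluated at $\theta=\theta^*(x)$. By \eqref{eq:boltz}, $q=V^B+\tau\log(\pi^B/\pi_\theta)$. The term $V^B$ does not depend on the action, so it contributes nothing to $b$. Assumption~\ref{as:mis} therefore gives $\|b(s)\|\le\tau G\ekl$ for every $s$. By Lemma~\ref{lm:score},
\begin{equation}\label{eq:envelope}
\|\nabla_\theta Q\|\le\frac{\gamma\tau G\ekl}{1-\gamma}.
\end{equation}

Let $\psi=\nabla\log\pi_{\theta^*(x)}=(\nabla\theta^*)^\top\nabla_\theta\log\pi_\theta$. The chain rule gives $\nabla Q=W+(\nabla\theta^*)^\top\nabla_\theta Q$. Hence the total derivative of \eqref{eq:boltz} can be written as
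\[
\psi=\frac{W-\nabla V^B}{\tau}+\xi,\qquad
\xi:=(\psi-\nabla\log\pi^B)+\frac1\tau(\nabla\theta^*)^\top\nabla_\theta Q.
\]
Subtract from this equation its mean over actions. Since $\E_\pi\psi=0$, $\E_\pi W=U$, and $\nabla V^B$ does not depend on the action, we obtain
\begin{equation}\label{eq:center}
\psi-\frac{W-U}{\tau}=\xi-\E_\pi\xi.
\end{equation}
By Assumption~\ref{as:mis} and \eqref{eq:envelope}, $\E_\pi\|\xi\|\le\efd+\gamma GC_\theta\ekl/(1-\gamma)$ at every state.

Lemma~\ref{lm:score} and the chain rule give $\nabla\Phi=\E_\theta[\nabla_x\ell+\ell\sum_D\psi]$. Comparing with \eqref{eq:g} and using \eqref{eq:center},
\[
\|\nabla\Phi-g\|=\Big\|\E_\theta\Big[\ell\sum_D(\xi-\E_\pi\xi)\Big]\Big\|\le2NC_\ell\sup_s\E_\pi\|\xi\|\le\eta.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}
The assumptions and step sizes of Theorem~\ref{thm:conv} are in force throughout this appendix.

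\subsection{Lemmas for the Proof of Theorem \ref{thm:conv}}
\begin{lemma}\label{lm:lip}
The map $g(x,\cdot)$ is Lipschitz with constant $L_g:=GC_F\big(N+\frac1{1-\gamma}\big)$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lm:score} to each term of the series in \eqref{eq:uw}. This shows that $U$, and hence $W$, is Lipschitz in $\theta$ with constant $\sum_h\gamma^h(h+1)GL_r=GL_r/(1-\gamma)^2$. So $F$ is Lipschitz in $\theta$ with constant $GC_F/(1-\gamma)$. By the same lemma, changing $\theta$ in the law of $D$ contributes at most $NGC_F$ to the Lipschitz constant of $g$.
\end{proof}

\begin{lemma}\label{lm:descent}
Let $f$ be $C^1$ on a convex set, with $\|\nabla f(y)-\nabla f(y')\|\le L_f\|y-y'\|+\zeta$ throughout. If $0<\lambda\le1/(2L_f)$ and both $y$ and $y-\lambda v$ lie in the set, then
\[
f(y-\lambda v)\le f(y)-\frac\lambda2\|\nabla f(y)\|^2+\frac\lambda2\|v-\nabla f(y)\|^2+\lambda\zeta^2.
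\]
\end{lemma}
\begin{proof}
Integrating along the segment gives
\[
f(y-\lambda v)-f(y)\le-\lambda\langle\nabla f(y),v\rangle+\tfrac\lambda4\|v\|^2+\lambda\zeta\|v\|.
\]
Now use $\zeta\|v\|\le\frac14\|v\|^2+\zeta^2$ and complete the square.
\end{proof}

For fixed $x$, let $f(\theta)=\max_{\theta'}J(\theta',x)-J(\theta,x)$, so that $0\le f\le2M$. When $\theta$ and $\theta-\alpha v$ lie in $\Theta$, Lemma~\ref{lm:descent} with $\zeta=0$ and the PL condition give
\begin{equation}\label{eq:step}
f(\theta-\alpha v)\le(1-\alpha\mu)f(\theta)+\frac\alpha2\|v-\nabla f(\theta)\|^2.
\end{equation}

\begin{lemma}\label{lm:growth}
The point $\theta^*(x)$ is the only maximizer of $J(\cdot,x)$, and $\|\theta-\theta^*(x)\|^2\le8f(\theta)/(\alpha\mu^2)$ for all $\theta\in\Theta$.
\end{lemma}
\begin{proof}
Run exact gradient descent $\theta_{k+1}=\theta_k-\alpha\nabla f(\theta_k)$ from $\theta_0=\theta$. Since $f\ge0$, Lemma~\ref{lm:descent} gives $\frac\alpha2\|\nabla f(\theta_k)\|^2\le f(\theta_k)$. Combining this with \eqref{eq:step},
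\[
\|\theta_{k+1}-\theta_k\|\le\sqrt{2\alpha f(\theta)}\,(1-\alpha\mu)^{k/2}.
\]
Thus $\theta_k$ converges, uniformly in $\theta$, to a zero $p(\theta)$ of $f$. Summing the series and using $1-\sqrt{1-\alpha\mu}\ge\alpha\mu/2$ gives $\|\theta-p(\theta)\|^2\le8f(\theta)/(\alpha\mu^2)$.

The map $p$ is a uniform limit of continuous maps, and it fixes every zero of $f$. So the set of maximizers equals $p(\Theta)$ and is connected. All its points are stationary. Since the Hessian at $\theta^*(x)$ is nonsingular, $\theta^*(x)$ is isolated in this set, and is therefore its only point.
\end{proof}

By PL, the local branches in Assumption~\ref{as:sel} consist of maximizers. They therefore agree, and $\theta^*$ is a single $C^1$ map on $\mathcal X$ with Lipschitz constant $C_\theta$.

\begin{lemma}\label{lm:inner}
Let $C_u=GM/(1-\gamma)$. For every $t$,
\[
\E\|\theta_t^K-\theta^*(x_t)\|^2\le\Delta:=\frac8{\alpha\mu^2}\Big(2Me^{-\alpha\mu K}+\frac{\ec+C_u^2(B^{-1}+4\gamma^{2H})}{\mu}\Big).
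\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lm:score}, $\nabla_\theta J$ is the mean of $q\,\nabla_\theta\log\pi_\theta/(1-\gamma)$ at a random time $h$ with law $(1-\gamma)\gamma^h$. This vector has norm at most $C_u$. The average $\bar u$ uses $B$ independent copies of it conditioned on $h<H$, an event of probability $1-\gamma^H$. Adding the variance and the squared bias,
\begin{equation}\label{eq:ubar}
\E\|\bar u-\nabla_\theta J\|^2\le C_u^2(B^{-1}+4\gamma^{2H}).
\end{equation}
Write $\theta_t^{k+1}=\theta_t^k-\alpha v$. The projection is nonexpansive and fixes $\theta_t^k+\alpha\nabla_\theta J$, so $\|v-\nabla f\|\le\|\hat u-\nabla_\theta J\|$. By \eqref{eq:step}, \eqref{eq:ec} and \eqref{eq:ubar},
\[
\E f(\theta_t^{k+1})\le(1-\alpha\mu)\,\E f(\theta_t^k)+\alpha\big(\ec+C_u^2(B^{-1}+4\gamma^{2H})\big).
\]
Iterate from $f(\theta_t^0)\le2M$ and apply Lemma~\ref{lm:growth}.
\end{proof}

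\subsection{Proof of Theorem \ref{thm:conv}}
\begin{proof}
We first check that
\begin{equation}\label{eq:almost}
\|\nabla\Phi(x)-\nabla\Phi(x')\|\le L\|x-x'\|+2\eta.
\end{equation}
In case (a) of Assumption~\ref{as:smooth} this is immediate. In case (b), the functions $\ell$, $\nabla_x\ell$, $W$ and $U$ are bounded and uniformly Lipschitz in $x$, the last two by \eqref{eq:uw}. Hence $F$ is Lipschitz in $x$ with some constant $L_F$. By Lemma~\ref{lm:lip}, the map $x\mapsto g(x,\theta^*(x))$ is Lipschitz with constant $L:=L_F+L_gC_\theta$. Applying Theorem~\ref{thm:grad} at $x$ and $x'$ gives \eqref{eq:almost}.

Given $(x_t,\theta_t^K)$, the vector $\bar g$ is an average of $B$ independent copies of $F$. Its mean is $g(x_t,\theta_t^K)$ and its variance is at most $C_F^2/B$. Bound the other three terms of \eqref{eq:split} by \eqref{eq:ec}, by Lemmas~\ref{lm:lip} and~\ref{lm:inner}, and by Theorem~\ref{thm:grad}. This yields
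\[
\E\|\hat g-\nabla\Phi(x_t)\|^2\le4\big(\ec+C_F^2/B+L_g^2\Delta+\eta^2\big).
\]
Apply Lemma~\ref{lm:descent} to $\Phi$ with $\lambda=\beta$, $v=\hat g$ and $\zeta=2\eta$. Take expectations, sum over $t$, and use $|\Phi|\le C_\ell$ to obtain
\begin{equation}\label{eq:final}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla\Phi(x_t)\|^2\le\frac{4C_\ell}{\beta T}+4\ec+\frac{4C_F^2}{B}+4L_g^2\Delta+12\eta^2.
\end{equation}
Substituting $\Delta$ and $\eta$ gives \eqref{eq:main}. The stated choices of $T,B,K,H$ make each of $1/T$, $1/B$, $e^{-\alpha\mu K}$ and $\gamma^{2H}$ at most $O(\epsilon)$. They also give $TKBH=O(\epsilon^{-2}\log^2(1/\epsilon))$.
\end{proof}

In case (a), the proof uses Assumption~\ref{as:sel} only at the iterates $x_t$, which is where SGA impose it.

\end{document}
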